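# Hereditary Ranks and the Price of Sustaining Conditional Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how an institution can best sustain conditional cooperation when preferences are unobservable and keep mutating. Agents play a sequential prisoner's dilemma in which cooperation is efficient and payoffs are large enough to cover an entry fee. Conditional cooperators are myopic, while the finitely many mutant types include materialists who maximize a count of their descendants with patience $\beta<1$. The institution is averse to inequality and observes neither play nor family size, but it can commit to any budget-feasible system of menus and hereditary ranks. We show that it can make conditional cooperators prevail in an equilibrium as the mutation rate $\varepsilon$ vanishes, and we determine the least welfare loss. The loss is of order $\varepsilon$ below a critical patience $\beta^*$ and of order $\varepsilon^{2/3}$ at $\beta^*$. Above $\beta^*$ it is asymptotic to an explicit multiple of $(\log(\beta/\beta^*)/\log\varepsilon)^2$, and all asymptotically optimal institutions produce the same downwardly mobile hierarchy, whose time-averaged profile is $2\sin^2(\pi z)$.

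## 1 Introduction

Many people cooperate if, and only if, they expect others to do so (Fischbacher et al., 2001). The indirect evolutionary approach of Güth and Yaari (1992) asks whether the preferences behind such behavior can survive when reproduction depends on material payoffs. With unobservable preferences and random matching, the answer is largely negative (Güth and Kliemt, 1998; Ok and Vega-Redondo, 2001; Dekel et al., 2007). A materialist can copy whatever a conditional cooperator does and then defect.

Holdahl and Wu (2023) propose that an institution can change this conclusion. It opens a special zone whose entry fee only conditional cooperators are willing to pay, much as sacrifice screens the members of a sect in Iannaccone (1992). The fee costs more than cooperation earns, so the decisive ingredient is that children inherit membership at a discount. In their model, children also inherit preferences without error. Once preferences can mutate, some materialists are born inside the zone. They keep the discount, exploit the other members, and leave more children, who inherit the discount in turn.

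Inheritance also changes who the dangerous mutant is. When status passes to children, maximizing one's own payoff is no longer the same as maximizing one's descendants. A materialist who thinks only of herself can be paid a small sum to leave. One who thinks of her dynasty knows that her descendants could exploit the zone for generations, and she asks for much more.

This paper asks whether any institution can withstand such mutants, at what cost, and what the best one looks like. We allow arbitrary hereditary ranks, menus, transfers and matching pools, all of which may change over time. The institution has no outside funds and sees only ranks and choices from menus. Conditional cooperators are myopic, as in Holdahl and Wu (2023), and the most patient mutant is a materialist with patience $\beta<1$. Under the payoff conditions of Section 2 and with inequality-averse welfare, we obtain three results as the mutation rate $\varepsilon$ vanishes.

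First, there is always a voluntary institution with an equilibrium in which conditional cooperators grow from any positive share to almost the whole population. Second, the least welfare loss changes abruptly at a critical patience $\beta^*$. Below it, the loss is of order $\varepsilon$, like the classical mutation load (Haldane, 1937). At it, the order is $\varepsilon^{2/3}$. Above it, the order is $1/\log^2(1/\varepsilon)$, and we find the exact constant. In that range, squaring the mutation rate only divides the loss by four. Third, above $\beta^*$ the optimal society is asymptotically unique. Families descend a ladder of ranks at a fixed speed, the upper ranks are subsidized, the lower ranks are taxed, and the population has a sine-squared profile.

Other routes around the negative result rely on exogenous assortative matching (Alger and Weibull, 2013) or on partner choice with preferences over the partner's type (Wang and Wu, 2026). We use neither. Inherited status supports social norms in Cole et al. (1992), and private information generates inequality in Atkeson and Lucas (1992), but preferences do not evolve in those models. Ao and Wu (2026) cite further work on screening institutions by Wu and Xiong, which we have not been able to consult.

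Two ideas used here come from other fields. That a protected germ line and a one-way flow of descendants can wash out selfish mutants is known from the biology of multicellular organisms (Cairns, 1975; Buss, 1987; Nowak et al., 2003). That the sine-squared density minimizes Fisher information on an interval is known in statistics (Huber, 1974; Bickel, 1981), and our test functions come from that problem. The form of the loss also recalls the cutoff correction of Brunet and Derrida (1997). Our contribution is to derive the one-way flow from incentive constraints, and to prove that no institution in the class above does asymptotically better.

Section 2 presents the model. Section 3 begins with a benchmark without inheritance and then states the main results. Section 4 concludes, and the Appendix contains the proofs.

## 2 The Model

### 2.1 Basic Setup

In each generation $t=0,1,\dots$, a continuum of agents is matched in pairs to play a sequential prisoner's dilemma. A fair coin selects player 1, who chooses $C$ or $D$. Player 2 observes this choice and then makes her own. Write
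$$T=\pi(D,C)>R=\pi(C,C)>P=\pi(D,D)>S=\pi(C,D)$$
for the payoffs of the game. An agent's *material payoff* is her payoff in the game plus a transfer from the institution. Fees cannot exceed a cap $F$. We assume
$$2R>T+S\qquad\text{and}\qquad T-P\le F<S. \tag{1}$$
The first condition makes cooperation efficient. The second makes a screening fee affordable and keeps material payoffs positive. It can be met whenever payoffs include a large enough baseline.

An agent who faces a conditional cooperator gains $g:=(T-R)/2$ in expectation by planning to defect as player 2. Define
$$\beta^*:=\frac{R}{R+g}=\frac{2R}{R+T}.$$

An agent's number of children equals her material payoff. There are finitely many preference types, and an agent's type is her private information. Type $i$ has a psychological benefit $\alpha_i\ge0$ and a patience $\beta_i\in[0,1)$. She maximizes the expectation of
$$\alpha_i\,\mathbf 1\{\text{her pair plays }(C,C)\}+\sum_{k\ge0}(\beta_i/R)^k\,\Pi_k. \tag{2}$$
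Here $\Pi_0$ is her own material payoff and $\Pi_k$ is the total material payoff of her descendants $k$ generations later. Since payoffs are numbers of children, the sum is a discounted count of descendants, in the spirit of Barro and Becker (1989). The population cannot grow by a factor above $R$, so $\beta_i<1$ keeps equilibrium utilities finite.

A type is *myopic* if $\beta_i=0$ and *patient* otherwise. A *conditional cooperator* is a myopic type with $\alpha_i>T-R$. Let $\beta=\max_i\beta_i$. We assume that the types include a conditional cooperator and the *materialist* $\tau$, who has $\alpha_\tau=0$ and $\beta_\tau=\beta$. The other types are arbitrary. The two types of Holdahl and Wu (2023) correspond to $\beta=0$.

### 2.2 Institutions

**Definition 1.** An *institution* specifies, for each generation, finitely many *ranks*, finitely many *pools*, and a finite menu of contracts for each rank. A *contract* is a finite lottery over assignments. An *assignment* consists of a pool, a transfer of at least $-F$, and a distribution from which the rank of each of the agent's children is drawn.

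Each agent is born with a rank, chooses a contract, and learns her assignment. Each pool is then matched uniformly at random, either within itself or with a designated pool of equal mass. The institution commits to its rules. It does not observe types, roles, play or family size. Ranks can record any history of ancestors' contract choices, and pools can be subdivided to reveal information about partners. We call an institution *voluntary* if every agent can always join a common outside pool without paying anything.

### 2.3 Evolution

A child has her parent's type with probability $1-\varepsilon$. With probability $\varepsilon\in(0,1)$, and independently of her rank, her type is drawn from a fixed distribution $\nu$ with full support. The type distribution of generation 0 is given and contains a positive share of conditional cooperators. The institution allots the initial ranks independently of types.

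**Definition 2.** An *equilibrium* specifies, for every generation, rank and type, a possibly mixed choice of contract and a strategy in the game for each assignment. All choices, including those of player 2 after either action, maximize (2) given the strategies of partners and descendants. The average transfer is at most zero in every generation. For an empty pool, any partner strategy may be specified.

Let $m$ be an agent's expected material payoff given her type, rank, contract and assignment. Let $E_t$ denote the average over generation $t$. The institution evaluates this generation by $E_t\,u(m)$. The function $u:[0,\infty)\to\mathbb R$ is increasing and concave, and it is twice continuously differentiable near $R$ with $u'(R)>0>u''(R)$. The first best is $u(R)$, so the *loss* is
$$\Lambda_t=u(R)-E_t\,u(m).$$
Our object of study is
$$\Lambda^*(\varepsilon)=\inf\ \liminf_{N\to\infty}\frac1N\sum_{t=1}^N\Lambda_t,$$
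where the infimum is over all institutions and all their equilibria.

The cost of inequality is measured by the convex function
$$h(y):=u(R)+Ru'(R)\,y-u(R(1+y)).$$
As $y\to0$, we have $h(y)=(K+o(1))y^2$, where $K:=-R^2u''(R)/2$. Unless stated otherwise, constants depend only on the game, $F$, the types, $\nu$ and $u$.

## 3 Analysis

### 3.1 Screening without Inheritance

Call an institution *non-hereditary* if, within each generation, all assignments give children the same distribution of ranks. The classical imitation argument then applies, whatever the menus.

**Proposition 1.** *In any equilibrium of a non-hereditary institution, the share $\gamma_t$ of pairs that play $(C,C)$ satisfies*
$$\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\gamma_t\le\frac{\log(1-\varepsilon)}{\log\beta^*}.$$

Inheritance is therefore necessary when mutations are rare. An inherited discount, however, does not screen the heirs. In Holdahl and Wu (2023), the fee is $R+g-P$ and heirs are excused a fraction $p>0$ of it. A materialist heir among cooperators earns $P+p(R+g-P)$ by staying and $P$ by leaving, so she stays.

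### 3.2 Hereditary Screening

Let $V_t(s)$ be the equilibrium utility of a materialist born with rank $s$ in generation $t$. We call it the *price* of the rank, since it is what she must receive to give the rank up. Prices obey two constraints under every institution.

**Lemma 1.** *Fix an equilibrium, a generation $t\ge1$ and an occupied rank $s$. For a random agent of that rank, let $d$ be the probability that her pair does not play $(C,C)$, conditional on the same information as $m$. Let $V'$ be the price of a rank drawn for her child. Then*
$$V_t(s)\ge E\Big[\tilde m\Big(1+(1-\varepsilon)\frac{\beta}{R}V'\Big)\,\Big|\,t,s\Big] \tag{3}$$
*for a positive random variable $\tilde m\ge m+g-2(T-S)d$. Moreover,*
$$V_t(s)\ge S-F\qquad\text{and}\qquad E_tV_t\le\frac{R}{(1-\beta)\,\nu_\tau\,\varepsilon}. \tag{4}$$

Suppose nearly everyone cooperates and earns about $R$. By (3), a rank is then worth at least about $\beta/\beta^*$ times the child's rank. If $\beta>\beta^*$, prices must fall along family lines. By (4), they have only the range from order $1/\varepsilon$ to order $1$ in which to fall.

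The next lemma is an approximate converse. A *ladder* consists of a finite set of ranks, a probability vector $x$ on it, payoffs $m(s)$, a substochastic matrix $Q$ of inheritance probabilities, a growth factor $r$, and grants $H(s)>0$.

**Lemma 2.** *Fix $M\ge R$. There is a constant $c_0$, depending also on $M$, such that the following holds for all small $\varepsilon$. Suppose a ladder has $P\le m(s)\le M$ and $(R+P)/2\le r\le R$, and satisfies*
$$\sum_s x(s)m(s)Q(s,s')=r\,x(s')\quad\text{for all }s', \tag{5}$$
$$H(s)\ge c_0+(1+c_0\varepsilon)\frac{\beta}{R}\,(m(s)+g)\,(QH)(s)\quad\text{for all }s, \tag{6}$$
$$\sum_s x(s)(R-m(s))\ge2\varepsilon\sum_s x(s)H(s). \tag{7}$$
*Then some voluntary, time-invariant institution has an equilibrium with*
$$\limsup_{t\to\infty}\Lambda_t\le\sum_s x(s)\,h\big(m(s)/R-1\big)+O(R-r).$$
*Eventually, all but a share $O(R-r)$ of the agents are conditional cooperators in pairs that play $(C,C)$. The implied constants may depend on $M$.*

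The institution offers each member three contracts. She can stay in a cooperative zone, leave in exchange for cash, or leave in exchange for a grant to each of her children. Conditional cooperators stay, other myopic types take the cash, and patient types take the grant. Condition (5) keeps the profile of the ladder fixed, (6) makes the grant better than exploiting the zone, and (7) pays for the departures.

We can now state the main result.

**Proposition 2.** *As $\varepsilon\to0$:*

1. *If $\beta<\beta^*$, then $\Lambda^*(\varepsilon)=\Theta(\varepsilon)$.*
2. *If $\beta=\beta^*$, then $\Lambda^*(\varepsilon)=\Theta(\varepsilon^{2/3})$.*
3. *If $\beta^*<\beta<1$, then*
$$\Lambda^*(\varepsilon)=\big(4\pi^2K+o(1)\big)\left(\frac{\log(\beta/\beta^*)}{\log(1/\varepsilon)}\right)^2.$$

*Each rate, and the constant in case 3, is attained by voluntary, time-invariant institutions. In the attaining equilibria, all but a share $O(\Lambda^*(\varepsilon))$ of the agents are eventually conditional cooperators in pairs that play $(C,C)$.*

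To see where the constant comes from, write
$$\kappa=\log(\beta/\beta^*),\qquad \ell=\log(1/\varepsilon).$$
The log price falls by $\kappa$ per generation within a range of length $\ell$, so there is room for about $n=\ell/\kappa$ rungs. If children are born one rung below their parents, a profile $x$ can persist only if rung $k$ reproduces at the relative rate $x(k-1)/x(k)$. Few agents can be at either end, because the top must replace itself while filling the next rung, and the bottom must be phased out. Payoffs must therefore be unequal. Their relative variance is a discrete Fisher information of $x$, whose least value is about $4\pi^2/n^2$. To leading order, the loss in case 3 is entirely the cost of this inequality among cooperators.

### 3.3 The Optimal Hierarchy

A *steady state* is an equilibrium, started from any joint distribution of types and ranks, in which the institution, the strategies and the population shares do not depend on $t$.

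**Proposition 3.** *Let $\beta>\beta^*$. There is a constant $c>0$ such that, for every $\varepsilon$ and $n$, every steady state with at most $n$ ranks has loss at least $c/n^2$.*

In particular, no steady state with only members and non-members approaches the first best, whatever the fees and inheritance probabilities. The next result shows that the hierarchy described above is forced on every asymptotically optimal institution, including those that change over time.

**Proposition 4.** *Let $\beta>\beta^*$. Along a sequence $\varepsilon\to0$, take institutions, equilibria and horizons $N\ge1/\varepsilon$ such that the average loss in generations $1,\dots,N$ is $(1+o(1))\Lambda^*(\varepsilon)$. Draw one of these generations uniformly, and then an agent from it. Let $V$ be the price of her rank, $V'$ the price of a rank drawn for her child, and $Z=(\log V)/\ell$. Then:*

1. *$Z$ converges in distribution to the density $2\sin^2(\pi z)$ on $[0,1]$.*
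2. *$\ell\,(m/R-1)+2\pi\kappa\cot(\pi Z)\to0$ in probability.*
3. *$V'/V\to\beta^*/\beta$ in probability.*

The optimal society thus has a thin upper class, a broad middle and a thin lower class. The upper half is subsidized and has more children, and almost every child is born below her parent. The limiting profile does not depend on the payoffs, the mutants or the welfare function.

### 3.4 Other Games

The argument uses little of the prisoner's dilemma. Consider instead a finite symmetric two-player game with simultaneous moves. Suppose that $(C,C)$ is the only profile that maximizes the sum of payoffs, that it is not a Nash equilibrium, and that some profile $(D,D)$ is a Nash equilibrium. Let $R$ and $P$ be the payoffs at these profiles, $R+g$ the best payoff against $C$, and $S$ the smallest payoff. In place of (1), assume $R+g-P\le F<S$. Call a myopic type a conditional cooperator if $\alpha_i>g$.

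**Proposition 5.** *Propositions 2, 3 and 4 hold for every such game, with $\beta^*=R/(R+g)$.*

## 4 Conclusion

We have studied the design of hereditary institutions when unobservable preferences keep mutating. An institution can sustain conditional cooperation by buying back the ranks that mutants inherit. If mutants are impatient, one class of members suffices and the loss is proportional to the mutation rate. If they are patient enough, a permanent membership is too valuable to buy back. Privileges must then decay along family lines, and society pays for cooperation with inequality.

The results have limits. They concern the equilibria preferred by the institution, and they assume commitment and a single parent. The constructions use the myopia of conditional cooperators and the form (2) of preferences, which excludes, for example, a type that enjoys betrayal. The lower bounds use only the materialist's incentives. Finding the least loss when conditional cooperators are themselves patient remains open.

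## Appendix: Proofs

Let $X_t$ be the mass of generation $t$, and let $\lambda_t=E_tm=X_{t+1}/X_t$. A pair that does not play $(C,C)$ earns less than $2R$ in the game, and the average transfer is at most zero. Hence, for a constant $c>0$,
$$R-\lambda_t\ge c\,E_td\ge0. \tag{8}$$

### A: Imitation and Implementation

**Proof of Proposition 1:** Ranks are independent of types in every generation. A materialist's utility is her material payoff times a positive factor that she cannot affect, so she maximizes her material payoff. She can copy the contract and the first move of a random agent of her rank, and play $D$ as player 2. This never earns less than that agent does, and it earns $T-R$ more when that agent would have been player 2 in a $(C,C)$ pair. Materialists therefore earn at least $\lambda_t+g\gamma_t$ on average.

Their share is thus multiplied in generation $t$ by at least
$$(1-\varepsilon)(1+g\gamma_t/R)\ge(1-\varepsilon)(1/\beta^*)^{\gamma_t}.$$
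For $t\ge1$ the share lies in $[\varepsilon\nu_\tau,1]$. Taking logarithms and averaging over $t$ gives the claim. *Q.E.D.*

**Proof of Lemma 1:** Let a materialist choose her contract according to the aggregate distribution of choices in rank $s$, and let her play $C$ as player 1 and $D$ as player 2. Couple her with a random agent of rank $s$, so that they have the same assignment, role and partner. Let $\tilde m$ be her expected material payoff in that assignment.

If the agent's pair plays $(C,C)$, the materialist earns the same as player 1 and $T-R$ more as player 2. Otherwise she earns at most $T-S$ less. Hence
$$\tilde m-m\ge(T-R)(\tfrac12-d)-(T-S)d\ge g-2(T-S)d.$$
Each of her children escapes mutation with probability $1-\varepsilon$ and then contributes $(\beta/R)V'$ to her utility. The other children contribute a nonnegative amount. This proves (3).

The first bound in (4) holds because every material payoff is at least $S-F$. For the second, materialists form at least a fraction $\varepsilon\nu_\tau$ of every occupied rank, so their total utility is at least $\varepsilon\nu_\tau X_tE_tV_t$. By (8), generation $t+k$ earns at most $R^{k+1}X_t$ in total. Their total utility is therefore at most $RX_t/(1-\beta)$. *Q.E.D.*

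**Proof of Lemma 2:** The constants $c_1,c_2,c_3$ below may depend on $M$, but not on $c_0$, $\varepsilon$ or the ladder.

*Step 1: the institution.* The ranks are the ladder ranks $s$, an heir rank $s^*$ for each of them, and a common rank $o$. There are two pools, the zone and the outside, each matched within itself. The menus are as follows.

| Rank | Contract | Pool | Transfer | Children's rank |
|---|---|---|---|---|
| $s$ | stay | zone | $m(s)-R$ | $s'$ with probability $Q(s,s')$, otherwise $o$ |
| $s$ | cash | outside | $m(s)+T-R-P$ | $o$ |
| $s$ | grant | outside | $0$ | $s^*$ |
| $o$ | enter | zone | $-(T-P)$ | $o$ |
| $o$ | abstain | outside | $0$ | $o$ |

Rank $s^*$ has the menu of rank $o$, with $H(s)$ added to both transfers. All transfers are at least $-F$, and the institution is voluntary. In the equilibrium we construct, agents in the zone play $C$ as player 1 and copy the first move as player 2. Agents outside always play $D$. An agent who takes an unprescribed contract plays a best reply.

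*Step 2: incentives in ranks $o$ and $s^*$.* Let type $j$ enter with the same probability $p_j$ in all these ranks. Her expected material payoff in rank $o$ is then $P-p_j(T-R)\le P$. For $b\in[0,1)$, let $A^b(j,\cdot)$ be the expectation of $\sum_k(b/R)^k\Pi_k$ for a type-$j$ agent of a given rank. Put
$$k_j^b=1+(b/R)\,E[A^b(j',o)],$$
where $j'$ is the type of a child of $j$. Then $k_j^b$ is continuous in the vector $p$, and $1\le k_j^b\le\bar k:=R/(R-P)$.

In ranks $o$ and $s^*$, type $j$ values each unit of her own material payoff at $k_j:=k_j^{\beta_j}$. By Kakutani's theorem, there is a vector $p$ such that $p_j=1$ if $\alpha_j>k_j(T-R)$ and $p_j=0$ if $\alpha_j<k_j(T-R)$.

If $\alpha_j\ge k_j(T-R)$, the prescribed play in the zone is optimal, and entering beats abstaining by $\alpha_j-k_j(T-R)\ge0$. If $\alpha_j\le k_j(T-R)$, the prescribed play outside is optimal, and entering gains at most $\frac12(\alpha_j-k_j(T-R))\le0$. So all choices in these ranks are optimal. Conditional cooperators enter.

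*Step 3: myopic types on the ladder.* Prescribe that conditional cooperators stay, other myopic types take the cash, and patient types take the grant. For a myopic type $i$, the cash yields $m(s)+T-R$ and the grant yields $P$. Staying yields $m(s)+\alpha_i$ if $\alpha_i>T-R$, and at most $m(s)+\frac12(\alpha_i+T-R)$ otherwise. The prescribed contracts are therefore optimal, and so is the prescribed play.

*Step 4: patient types on the ladder.* Fix a patient type $i$, and write $b=\beta_i$, $A=A^b$ and $a=bP/R$. We have $A(j,s^*)=(H(s)+P-p_j(T-R))k_j^b$. So for each patient type $j$ there is a number $a_j\in[a,\bar ka]$ such that
$$a_jH(s)\le A(j,s)\le a_jH(s)+c_1\quad\text{for all }s.$$
Choose $c_1$ so large that it also bounds every $A(j,o)$, and bounds $A(j,s)$ for the types that take the cash.

We claim that $A(j,s)\le\bar kaH(s)$ for conditional cooperators $j$. Use induction on the number of generations included in the sum that defines $A$. If the bound holds with some number of generations, then with one more the value is at most
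$$m(s)+\frac bRm(s)\big(\bar ka\,(QH)(s)+c_1\big)\le c_2+\bar ka\,(H(s)-c_0),$$
by (6). The claim follows when $ac_0\ge c_2$.

Consequently, a child of type $i$ who is born in ladder rank $s'$ has expected value at most $(1+\bar k\varepsilon)a_iH(s')+c_1$. If type $i$ stays, her expected material payoff is at most $m(s)+g$, however she plays. For $c_0\ge\bar k$, her utility is then at most
$$c_3+(1+\bar k\varepsilon)\,a_i\frac bR(m(s)+g)(QH)(s)\le c_3+a_i(H(s)-c_0).$$
Enlarging $c_3$ if necessary, the cash yields at most $c_3$. The grant yields at least $a_iH(s)\ge ac_0$, so it is optimal when $ac_0\ge c_3$.

After taking the grant, her gain in the second term of (2) from answering $C$ with $D$ is at least $(T-R)bc_0/R$. This exceeds $\alpha_i$ for large $c_0$, so the prescribed play is optimal. Fix $c_0\ge T-P$ that meets these requirements for all patient types.

*Step 5: the budget.* In generation 0, place a share $\sigma>0$ of the agents on the ladder according to $x$, and the rest in rank $o$. Let $\varepsilon'\le\varepsilon$ be the probability that a child of a conditional cooperator is not a conditional cooperator. By (5), the ladder has profile $x$ in every generation. From generation 1 on, conditional cooperators form a fraction $1-\varepsilon'$ of each ladder rank, and the ladder grows by the factor $r'=(1-\varepsilon')r$. For small $\varepsilon$, we have $r'-P\ge(R-P)/3$.

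Measure masses relative to the current mass of the ladder. From generation 2 on, rank $s^*$ has mass at most $\varepsilon x(s)P/r'\le\varepsilon x(s)$. The transfer to a member who leaves exceeds $m(s)-R$ by at most $T-P$. Total transfers are thus at most
$$\sum_sx(s)(m(s)-R)+\varepsilon(T-P)+\varepsilon\sum_sx(s)H(s)\le0,$$
by (7) and $H\ge c_0$. In generations 0 and 1, total outlays tend to zero with $\sigma$, while the fees paid by conditional cooperators in rank $o$ stay bounded away from zero. A small $\sigma$ therefore satisfies the budget in every generation.

*Step 6: the loss.* Summing (5) gives $r\le\sum_sx(s)m(s)$. With (7), this shows that $\sum_sx(s)m(s)-r$, $\varepsilon\sum_sx(s)H(s)$ and $\varepsilon$ are all $O(R-r)$. From generation 2 on, the mass of children sent to rank $o$ from other ranks is at most
$$\Big(\sum_sx(s)m(s)-r\Big)+\varepsilon(M+T)+\varepsilon\Big(\sum_sx(s)H(s)+P\Big)=O(R-r).$$
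Agents in rank $o$ have at most $P$ children, and $r'-P$ is bounded below. So the relative mass of rank $o$ is eventually $O(R-r)$.

Hence all but a share $O(R-r)$ of the population are eventually conditional cooperators on the ladder. Their average of $u(R)-u(m)$ is
$$u'(R)\sum_sx(s)(R-m(s))+\sum_sx(s)h(m(s)/R-1),$$
and the first term lies between $0$ and $u'(R)(R-r)$. Every other agent contributes at most $u(R)-u(0)$. *Q.E.D.*

### B: Estimates for Arbitrary Institutions

Fix an equilibrium and a horizon $N\ge1/\varepsilon$, and let $\Lambda=\frac1N\sum_{t=1}^N\Lambda_t$. Here, as in Lemma 1, the initial joint distribution of types and ranks plays no role. Write $\langle\cdot\rangle$ for the expectation over an agent drawn as in Proposition 4. Define
$$w=\frac mR,\qquad y=w-1,\qquad\tilde w=\frac{(1-\varepsilon)\tilde m}{R+g},\qquad\hat w=\min\{1,w,\tilde w\},\qquad W=E[\hat wV'\mid t,s].$$
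In this notation, (3) gives
$$V\ge E[\tilde m\mid t,s]+\frac{\beta}{\beta^*}E[\tilde wV'\mid t,s]\ge R\,E[\hat w\mid t,s]+\frac{\beta}{\beta^*}W. \tag{9}$$

**Lemma 3.**

*(a) We have $\langle h(y)\rangle\le\Lambda$. Each of $\langle d\rangle$, $\langle\min\{y^2,|y|\}\rangle$ and $\varepsilon$ is $O(\Lambda)$.*

*(b) We have $\varepsilon\langle V\rangle=O(\Lambda)$.*

*(c) For every bounded function $\Phi$, we have $\langle w\,\Phi(V')\rangle=\langle\Phi(V)\rangle+O(\Lambda\sup|\Phi|)$.*

*(d) We have $\langle1-\hat w\rangle=O(\sqrt\Lambda)$. For every concave $\Phi:[0,\infty)\to[0,1]$ with $\Phi(0)=0$, we have $\langle\Phi(V)-\Phi(W)\rangle\le O(\sqrt\Lambda)$.*

**Proof of Lemma 3:** (a) By the definition of $h$,
$$\Lambda_t=u'(R)(R-\lambda_t)+E_th(y).$$
Since $h$ is convex and $h(y)\sim Ky^2$ at zero, $h(y)$ is at least a constant times $\min\{y^2,|y|\}$. With (8), this proves all the claims except the last. A materialist always defects as player 2, so she has $d\ge\frac12$. The share of materialists in generation $t$ is therefore $O(\Lambda_t)$. It is also at least $\varepsilon\nu_\tau$, which proves the last claim. Note for later use that $1/N\le\varepsilon=O(\Lambda)$ and $\Lambda_t\le u(R)-u(0)$.

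(b) Fix $t\ge1$. Let $\psi_k\le1$ be the mass, in generation $t+k$, of the descendants of the materialists of generation $t$, divided by $R^kX_t$. Then $\psi_0=O(\Lambda_t)$. Choose $\xi>0$ with $\beta(1+\xi)<1$. There is a constant $c$ such that $w\le1+\xi+c\,h(y)$ always, so
$$\psi_{k+1}\le(1+\xi)\psi_k+c\Lambda_{t+k}.$$
Hence the finite sum $\Psi=\sum_{k\ge0}\beta^k\psi_{k+1}$ satisfies
$$\Psi\le(1+\xi)(\psi_0+\beta\Psi)+c\sum_{k\ge0}\beta^k\Lambda_{t+k},$$
which gives $\Psi=O(\sum_k\beta^k\Lambda_{t+k})$. The total utility of these materialists is $RX_t\Psi$, so $\varepsilon\nu_\tau E_tV_t\le R\Psi$. Averaging over $t$ yields $\varepsilon\langle V\rangle=O(\Lambda+1/N)=O(\Lambda)$.

(c) Counting children, as in Price (1970), gives
$$E_t[w\,\Phi(V')]=(\lambda_t/R)\,E_{t+1}[\Phi(V)].$$
Use $1-\lambda_t/R=O(\Lambda_t)$ and average over $t$. The two boundary terms contribute $O(\sup|\Phi|/N)$.

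(d) By Lemma 1, $1-\hat w=O(|y|+d+\varepsilon)$. By (a) and the Cauchy–Schwarz inequality, $\langle|y|\rangle=O(\sqrt\Lambda)$. This proves the first claim. Since $\langle w\rangle\le1$, we also have $\langle w-\hat w\rangle=O(\sqrt\Lambda)$. So (c) gives
$$\langle\Phi(V)\rangle\le\langle\hat w\,\Phi(V')\rangle+O(\sqrt\Lambda).$$
Finally, $\hat w\,\Phi(V')\le\Phi(\hat wV')$ by concavity, and $E[\Phi(\hat wV')\mid t,s]\le\Phi(W)$ by Jensen's inequality. *Q.E.D.*

Call $f$ a *test function* if it is smooth with $f'>0$ near $[0,1]$. We extend it from $[0,1]$ to $\mathbb R$ by extending $\log f'$ to a smooth function that equals $-|z|$ for large $|z|$. Then $f$, $f'$, $f''$ and $f''/f'$ are bounded. For large $\ell$ we have $f''\le\ell f'$, so the function $U\mapsto f(z+\ell^{-1}\log U)$ is concave on $(0,\infty)$. The gap between this function and its tangent at $U=1$ is
$$J_f(z,U):=f(z)+\frac{f'(z)}{\ell}(U-1)-f\Big(z+\frac{\log U}{\ell}\Big).$$
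It is nonnegative, convex in $U$, and zero at $U=1$.

**Lemma 4.** *Let $\beta>\beta^*$, and let $\varepsilon\to0$ along a sequence of equilibria and horizons with $\Lambda=O(\ell^{-2})$. Let $G$ be the event that $|y|\le\ell^{-1/4}$ and $d\le\ell^{-1/4}$. Then $\Pr(G)\to1$, the laws of $Z$ are tight, and their limit points are supported on $[0,1]$. There are also numbers $\rho_\varepsilon\to e^{-\kappa}$ such that, with*
$$Y=\frac{\ell y}{\kappa}\mathbf 1_G,\qquad U=\frac{V'}{\rho_\varepsilon V},\qquad\bar Z=Z+\frac{\log\rho_\varepsilon}{\ell},$$
*every fixed test function $f$ satisfies*
$$\frac{\ell^2\Lambda}{K\kappa^2}\ge\big\langle2f'(Z)-f(Z)^2\big\rangle+\big\langle(Y-f(Z))^2\big\rangle+\frac{2\ell}{\kappa}\big\langle w\mathbf 1_GJ_f(\bar Z,U)\big\rangle-o(1). \tag{10}$$

**Proof of Lemma 4:** By (4), $Z\ge\ell^{-1}\log(S-F)$, and $\Pr(Z>1+\xi)=O(\varepsilon^\xi)$ for every $\xi>0$. This proves the claims about $Z$.

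Outside $G$, we have $1+w=O(\ell^{1/2})(\min\{y^2,|y|\}+d)$. Lemma 3(a) then gives
$$\langle(1+w)\mathbf 1_{G^c}\rangle=O(\ell^{-3/2}). \tag{11}$$
In particular, $\Pr(G)\to1$ and $\langle|1-w\mathbf 1_G|\rangle\to0$. On $G$, we have $w\le(1+O(\ell^{-1/4}))\tilde w$. So the first inequality in (9) provides numbers $\rho_\varepsilon\to\beta^*/\beta$ with
$$E[w\mathbf 1_GU\mid t,s]\le1. \tag{12}$$

Apply Lemma 3(c) to $\Phi(v)=f(\ell^{-1}\log v)$. Since $\Phi(V')=f(\bar Z+\ell^{-1}\log U)$, equation (11) gives
$$\langle f(Z)\rangle=\langle w\mathbf 1_Gf(\bar Z)\rangle+\frac1\ell\langle w\mathbf 1_Gf'(\bar Z)(U-1)\rangle-\langle w\mathbf 1_GJ_f(\bar Z,U)\rangle+o(1/\ell).$$
We estimate the first two terms on the right. Uniformly, $f(\bar Z)=f(Z)-\kappa f'(Z)/\ell+o(1/\ell)$. By (11), the first term therefore equals
$$\langle f(Z)\rangle+\frac\kappa\ell\langle Yf(Z)\rangle-\frac\kappa\ell\langle f'(Z)\rangle+o(1/\ell).$$
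The variable $f'(\bar Z)$ is positive and depends only on $(t,s)$. By (12), the second term is thus at most $\ell^{-1}\langle f'(\bar Z)(1-w\mathbf 1_G)\rangle=o(1/\ell)$. Combining these estimates,
$$\langle Yf(Z)\rangle\ge\langle f'(Z)\rangle+\frac\ell\kappa\langle w\mathbf 1_GJ_f(\bar Z,U)\rangle-o(1).$$

Finally, $\Lambda\ge\langle h(y)\mathbf 1_G\rangle=(K+o(1))\kappa^2\langle Y^2\rangle/\ell^2$. Since $\ell^2\Lambda$ is bounded, this gives $\ell^2\Lambda/(K\kappa^2)\ge\langle Y^2\rangle-o(1)$. Substituting $Y^2=(Y-f(Z))^2+2Yf(Z)-f(Z)^2$ yields (10). *Q.E.D.*

### C: The Main Results

**Proof of Proposition 2:** We first prove the upper bounds by constructing ladders for Lemma 2. Throughout, $\varepsilon$ is small.

i) Let $\beta<\beta^*$, and take $M=2R$. Use one rank, with
$$Q=1,\qquad H=\frac{2c_0}{1-\beta/\beta^*},\qquad m=r=R-2\varepsilon H.$$
Conditions (5) and (7) hold with equality. The coefficient of $H$ on the right of (6) is at most $(1+\beta/\beta^*)/2$, so (6) holds. Both $R-r$ and the loss are $O(\varepsilon)$.

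ii) Let $\beta=\beta^*$, and take $M=2R$ and $\delta=\varepsilon^{1/3}$. Use two ranks of equal size, with $m(1)=r(1+\delta)$, $m(2)=r(1-\delta)$ and
$$Q(1,1)=\frac1{1+\delta},\qquad Q(1,2)=\frac{\delta}{1+\delta},\qquad Q(2,2)=1.$$
Set $H(1)=c_5/\delta$, $H(2)=c_4/\delta$ and $r=R-\varepsilon(H(1)+H(2))$. Then (5) and (7) hold with equality.

In (6) for rank 2, the coefficient of $H(2)$ is at most $1-\beta^*\delta/2$. In (6) for rank 1, the coefficient of $H(1)$ is at most $1-(1-\beta^*)\delta/2$, and that of $H(2)$ is at most $\delta$. So (6) holds with $c_4=2c_0/\beta^*$ and $c_5=2(c_0+c_4)/(1-\beta^*)$. Both $R-r$ and the loss are $O(\varepsilon^{2/3})$.

iii) Let $\beta>\beta^*$. Fix $\xi\in(0,1)$, and fix $M\ge3R$ with $\beta(1+g/M)<1$. Constants in this construction may depend on $\xi$. Use ranks $0,\dots,n$, with
$$n=\Big\lfloor\frac{(1-\xi)\ell}{\kappa+\xi}\Big\rfloor,\qquad\varphi_k=\pi\,\frac{k+n^{1/5}}{n+2n^{1/5}},\qquad x(k)\propto\sin^2\varphi_k,\qquad r=R-n^{-5/2}.$$
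For $0<k<n$, let $m(k)=r\,x(k-1)/x(k)$ and $Q(k,k-1)=1$. At the two ends, let
$$m(0)=P,\qquad m(n)=M,\qquad Q(n,n)=\frac rM,\qquad Q(n,n-1)=\frac{r\,x(n-1)}{M\,x(n)}.$$
All other entries of $Q$ are zero. Then (5) holds.

Since $1/\sin\varphi_k=O(n^{4/5})$, the addition formula for the sine gives, uniformly in $k$,
$$x(k)=\frac{2+o(1)}n\sin^2\varphi_k,\qquad\frac{x(k-1)}{x(k)}-1=-\frac{2\pi}{n}\cdot\frac{\cos\varphi_k+o(1)}{\sin\varphi_k}=O(n^{-1/5}). \tag{13}$$
Thus $Q$ is substochastic, and $m(k)\to R$ uniformly for $0<k<n$. Also, $x(0)=x(n)=O(n^{-13/5})$.

Set $H(k)=c_4e^{(\kappa+\xi)k}$ for $k<n$, and $H(n)=c_5H(n-1)$. For $0<k<n$, the coefficient of $H(k-1)$ in (6) is $e^\kappa+o(1)\le e^{\kappa+\xi/2}$. So (6) holds for all $k<n$ with $c_4=c_0/(1-e^{-\xi/2})$. For $k=n$, the coefficients of $H(n)$ and $H(n-1)$ both tend to $\beta(1+g/M)<1$. So (6) holds there for a large constant $c_5$.

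The left side of (7) is at least $R-r-2Mx(0)\ge n^{-5/2}/2$. The right side is $O(\varepsilon^\xi)=o(n^{-5/2})$. Hence (7) holds. By (13),
$$\sum_{0<k<n}x(k)\Big(\frac{x(k-1)}{x(k)}-1\Big)^2=\frac{8\pi^2}{n^3}\sum_{0<k<n}\big(\cos^2\varphi_k+o(1)\big)=\frac{4\pi^2+o(1)}{n^2}.$$
The two end ranks and the difference $R-r$ contribute $o(n^{-2})$ to the bound in Lemma 2. The loss is therefore at most $(4\pi^2K+o(1))/n^2$. Letting $\xi\to0$ slowly enough gives a loss of at most $(4\pi^2K+o(1))\kappa^2/\ell^2$, with an exceptional share of $o(\ell^{-2})$.

We turn to the lower bounds. By the definition of $\Lambda^*$, there are an equilibrium and a horizon $N\ge1/\varepsilon$ with $\Lambda\le\Lambda^*(\varepsilon)+\varepsilon^2$. It suffices to bound this $\Lambda$ from below.

i) Lemma 3(a) gives $\varepsilon=O(\Lambda)$.

ii) Let $B=4\langle V\rangle$ and $\Phi(v)=\min\{v/B,1\}$. By (9) with $\beta=\beta^*$, we have $V-W\ge R\,E[\hat w\mid t,s]$. Markov's inequality and Lemma 3(d) then give
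$$\langle\Phi(V)-\Phi(W)\rangle\ge\frac RB\langle\hat w\,\mathbf 1\{V\le B\}\rangle\ge\frac RB\Big(\frac34-O(\sqrt\Lambda)\Big).$$
The upper bound shows that $\Lambda\to0$, so Lemma 3(d) yields $1/B=O(\sqrt\Lambda)$. Lemma 3(b) yields $\varepsilon B=O(\Lambda)$. Multiplying the two gives $\varepsilon=O(\Lambda^{3/2})$.

iii) The upper bound gives $\Lambda=O(\ell^{-2})$, so Lemma 4 applies. For $\pi\le a<2\pi$, the function
$$f_a(z)=a\tan\Big(\frac a2\Big(z-\frac12\Big)\Big)$$
is a test function. On $[0,1]$ it satisfies $2f_a'-f_a^2=a^2$ and $f_a'\ge\pi^2/2$. Since every limit law of $Z$ is supported on $[0,1]$, the first term on the right of (10) tends to $a^2$. The next two terms are nonnegative. Hence $\liminf\ell^2\Lambda/(K\kappa^2)\ge a^2$. Now let $a\to2\pi$. *Q.E.D.*

**Proof of Proposition 3:** Let $v_1,\dots,v_n$ list the prices of the occupied ranks, with repetitions if necessary. Put
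$$\Phi(v)=\frac1n\sum_{j=1}^n\min\{v/v_j,1\}.$$
By (9), $W\le(\beta^*/\beta)V$. Since $V$ always equals some $v_j$, it follows that $\Phi(V)-\Phi(W)\ge(1-\beta^*/\beta)/n$. Lemma 3(d) gives $1/n=O(\sqrt\Lambda)$. *Q.E.D.*

**Proof of Proposition 4:** By Proposition 2, the left side of (10) tends to $4\pi^2$.

(1) Let $\mu$ be a limit point of the laws of $Z$. By (10), every test function satisfies
$$\int(2f'-f^2)\,d\mu\le4\pi^2. \tag{14}$$
Taking $f(z)=\arctan(k(z-z_0))$ and letting $k\to\infty$ shows that $\mu$ has no atom at any $z_0\in[0,1]$.

Let $\chi$ be smooth with compact support in $(0,1)$. For all small $|\sigma|$, the function $f_a+\sigma\chi$ is a test function for every $a\in[\pi,2\pi)$. Substituting it in (14) gives
$$a^2+2\sigma\int(\chi'-f_a\chi)\,d\mu-\sigma^2\int\chi^2\,d\mu\le4\pi^2.$$
As $a\to2\pi$, $f_a(z)$ converges to $-2\pi\cot(\pi z)$ uniformly on compact subsets of $(0,1)$. Take this limit, and then let $\sigma\to0$ from both sides. We obtain
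$$\int\big(\chi'(z)+2\pi\cot(\pi z)\chi(z)\big)\,d\mu(z)=0.$$
With $\chi(z)=\zeta(z)/\sin^2(\pi z)$, this reads $\int\zeta'(z)\sin^{-2}(\pi z)\,d\mu(z)=0$ for every smooth $\zeta$ with compact support in $(0,1)$. So $\sin^{-2}(\pi z)\,d\mu(z)$ is a multiple of Lebesgue measure on $(0,1)$. As $\mu$ has no atoms at the endpoints, its density is $2\sin^2(\pi z)$. Every limit point is the same, so $Z$ converges in distribution.

(2) Inequality (10) with $f=f_a$ gives
$$\limsup\,\langle(Y-f_a(Z))^2\rangle\le4\pi^2-a^2.$$
By part (1), there are compact subsets of $(0,1)$ that contain $Z$ with limiting probability arbitrarily close to one. On each of them, $f_a(z)\to-2\pi\cot(\pi z)$ uniformly. Letting $a\to2\pi$ shows that $Y+2\pi\cot(\pi Z)\to0$ in probability. Since $\Pr(G)\to1$, the claim follows.

(3) Fix $\xi\in(0,1)$. For fixed $a$, Taylor's formula gives, uniformly in $z$,
$$\ell J_{f_a}(z,1\pm\xi)=f_a'(z)\big(\pm\xi-\log(1\pm\xi)\big)+o(1).$$
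With probability tending to one, $G$ occurs, $w\ge\frac12$ and $f_a'(\bar Z)\ge1$. Suppose these hold and $|U-1|\ge\xi$. Then convexity in $U$ gives $\ell wJ_{f_a}(\bar Z,U)\ge c_\xi$ for small $\varepsilon$, where $c_\xi>0$ does not depend on $a$. Hence (10) yields
$$\limsup\Pr(|U-1|\ge\xi)\le\frac{\kappa\,(4\pi^2-a^2)}{2c_\xi}.$$
Letting $a\to2\pi$ shows that $U\to1$ in probability. Therefore $V'/V=\rho_\varepsilon U\to\beta^*/\beta$ in probability. *Q.E.D.*

**Proof of Proposition 5:** Apart from the bound $S-F$ on material payoffs, the lower bounds and the proofs of Propositions 3 and 4 use only three properties of the game.

The first is (8). It holds because $(C,C)$ is the only efficient profile. The second is the estimate $\tilde m\ge m+g-O(d)$ in Lemma 1. It follows from the same coupling when the imitating materialist plays a material best reply to $C$. The third is that $d$ is bounded away from zero for materialists. It holds because a materialist plays a material best reply, and $C$ is not one when the partner plays $C$ with probability close to one.

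For the upper bounds, use the institution of Lemma 2 with the symbol $T$ read as $R+g$. Agents play $C$ in the zone and $D$ outside. Outside, $D$ is optimal for every type, because $(D,D)$ is a Nash equilibrium and $(C,C)$ cannot be reached.

In ranks $o$ and $s^*$, type $j$ is willing to play $C$ in the zone when $\alpha_j\ge k_jg$. Her best gain from entering is $\max\{\alpha_j-k_jg,0\}$. So the choices prescribed in Step 2 remain optimal. On the ladder, a myopic type gets $m(s)+\max\{\alpha_i,g\}$ from staying and $m(s)+g$ from the cash, so the conclusion of Step 3 holds. The material payoff from staying is still at most $m(s)+g$. Hence the comparison of contracts in Step 4, Steps 5 and 6, and the three ladders are unchanged. *Q.E.D.*
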